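\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ZM}{\mathbb Z/M\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\SC}{\mathcal{SC}}
\newcommand{\spn}{\operatorname{span}}

\title{Exact Separation Capacity of Scattering Layers\\ of Arbitrary Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the separation capacity of a scattering layer can be when the number of filters is prescribed, and which filters are optimal. For signals of length $M$, $L$ filters, and the nonlinearity $z^d$, the capacity exceeds neither $4ML$ nor the capacity of the map listing all monomials of degree $d$. Suppose that $M$ is prime or has no prime factor up to $d$. We show that an explicit bank of Gabor wavelets then attains the smaller of the two numbers, for every $L$ and on every rectifiable dataset, once the input is multiplied by a generic mask. Signals that are sparse in the canonical basis, or in almost any frame, need no mask. The proof rests on a nonlinear analogue of Chebotarev's theorem on the minors of the Fourier matrix, which holds precisely under the stated condition on $M$.
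\end{abstract}

\section{Introduction}
A layer of a scattering network \cite{mallat,wiatowski} with $L$ filters and nonlinearity $z\mapsto z^d$ computes the $d$th powers of $ML$ linear forms in a signal of length $M$. If these forms could be chosen freely, a generic choice would make the outputs as linearly independent as the data allow, since $d$th powers span all homogeneous polynomials of degree $d$. In a convolutional layer, however, the forms come in groups of $M$ translates, and there are $ML$ parameters in place of $M^2L$. We ask what this constraint costs in terms of Cover's separation capacity \cite{cover,HBcount}.

H\"aberle and B\"olcskei initiated the study of this capacity for scattering networks \cite{HBscat}, and treated monomial nonlinearities on sparse and rectifiable data in \cite{HBlow}. Their upper bounds involve sumsets of spectral supports and show that the cost can be large. Their lower bounds concern the first layer and are conditional on a filter-dependent matrix being well-conditioned. They leave open the optimal capacity at a given width, and also whether filters exist for which the lower bounds are nonzero.

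Our first contribution is a construction of filters for which every minor of the matrix taking the monomials of the input to the outputs of the layer is nonzero. Such filters exist if and only if $\ZM$ has no proper nontrivial subgroup of order at most $d$. They are obtained from any bank without zero taps by applying bell-shaped windows of distinct widths. Our second contribution is the resulting exact formula
\[
\SC^s(\Phi^1\circ D_m)=\min\{4ML,\ \SC^s(v_{M,d})\},
\]
valid under the same condition on every rectifiable dataset. Here $\Phi^1$ is the first-layer feature map, $v_{M,d}$ is the Veronese map, and $D_m$ is pointwise multiplication by a generic mask $m$. No choice of $ML$ homogeneous polynomials of degree $d$ does better. The mask is an addition to the architecture of \cite{HBlow}. It can be arbitrarily close to the identity, and it can be omitted for canonically sparse signals and for generic frames, though not for all data. We also obtain exact values for sparse signals of arbitrary length, and the least width at which the restricted isometry hypothesis of \cite{HBlow} can be met.

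The closest earlier results on minors are Chebotarev's theorem for the Fourier matrix of prime order (see \cite{tao}) and the full spark theorems for Gabor systems of Lawrence, Pfander, and Walnut \cite{LPW} and Malikiosis \cite{malikiosis}. From the latter two we borrow the strategy of isolating one term of a determinant. Our matrix is a periodic Volterra matrix. For Volterra matrices, Nowak and Van Veen \cite{NVV} studied inputs that give full column rank, and Kekatos and Giannakis \cite{KG} proved a restricted isometry property in degree two, with a number of rows quadratic in the sparsity. Exact capacities require control of square submatrices. Masks are familiar from spread-spectrum sensing \cite{puy}, and our use of them is an algebraic counterpart of the column randomization of Krahmer and Ward \cite{KW}. Dimension formulas for polynomial convolutional networks \cite{SMK,HPL} concern the set of maps obtained as the filters vary, whereas our filters are fixed.

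Section~\ref{sec:general} computes the capacity of masked polynomial feature extractors. Section~\ref{sec:scat} constructs the filters and treats sparse signals and rectifiable sets. Appendix~\ref{app} proves the rearrangement lemma on which the construction relies.

\paragraph{Notation.} Fix integers $M\ge2$ and $d\ge1$, identify $\ZM$ with $\{0,\dots,M-1\}$, and set $\zeta=e^{2\pi i/M}$. Let $\A=\{\alpha\in\mathbb N_0^M:|\alpha|=d\}$ and $v(f)=v_{M,d}(f)=(f^\alpha)_{\alpha\in\A}$. For $m\in\C^M$, put $D_m=\operatorname{diag}(m)$ and $\Delta_m=\operatorname{diag}(v(m))$, so that $v(D_mf)=\Delta_mv(f)$. The discrete Fourier transform of $f$ is $\widehat f$, Euler's totient function is $\phi$, and $\mathcal H^s$ is Hausdorff measure. Statements about almost every (a.e.) mask or matrix refer to Lebesgue measure.

\section{Separation capacity of masked polynomial maps}\label{sec:general}
In this section we show that a full spark compression of the Veronese map, preceded by a generic mask, has the largest capacity that its size permits. Throughout, $E\subseteq\C^M\simeq\R^{2M}$ is $\mathcal H^s$-measurable, and the restriction $\mu$ of $\mathcal H^s$ to $E$ is nonzero and $\sigma$-finite. This covers all countably $\mathcal H^s$-rectifiable sets of positive measure.

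\begin{definition}[$s$-separation capacity, \cite{HBcount,HBlow}]
Let $\Phi\colon E\to\C^R$. A labeling of $f_1,\dots,f_n\in E$ by signs is \emph{$\Phi$-separable} if it is the sign pattern of $(\Re\langle\Phi(f_j),w\rangle)_j$ for some $w\in\C^R$. The capacity $\SC^s(\Phi)$ is the largest $n$ such that, for $\mu^n$-a.e.\ tuple, at least half of the labelings are $\Phi$-separable. It is zero if no such $n$ exists.
\end{definition}
We use the definition only through the following formula for measurable $\Phi$, proved in \cite{HBcount} (see also \cite[Eq.~(2.2)]{HBlow}):
\begin{equation}\label{eq:cap}
\SC^s(\Phi)=2\min_{A\subseteq E,\ \mu(A)>0}\dim_\R\spn_\R\Phi(A).
\end{equation}
For polynomial maps, countably many sets suffice in this minimum.

\begin{lemma}\label{L:pieces}
There is a countable family $\mathcal X$ of subsets of $\C^M$, depending only on $E$ and $s$, such that every map $\Phi$ that is polynomial in $(\Re f,\Im f)$ satisfies
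\[
\SC^s(\Phi)=2\min_{X\in\mathcal X}\dim_\R\spn_\R\Phi(X).
\]
\end{lemma}
\begin{proof}
Let $\mathcal X$ consist of the inclusion-minimal real algebraic sets of positive $\mu$-measure. Two distinct members intersect in a null set, so $\mathcal X$ is countable by $\sigma$-finiteness. Taking $A=X\cap E$ in \eqref{eq:cap} gives ``$\le$''. Conversely, if $\mu(A)>0$, then $\Phi^{-1}(\spn_\R\Phi(A))$ is a real algebraic set of positive measure. Descending chains of algebraic sets terminate, so it contains some $X\in\mathcal X$. This gives ``$\ge$''.
\end{proof}

\begin{definition}[Full spark, \cite{ACM}]
A matrix $B\in\C^{R\times\A}$ has \emph{full spark} if any $\min\{R,|\A|\}$ of its columns are linearly independent.
\end{definition}
A mask has only $M$ parameters. The leading-term argument of Gr\"obner basis theory shows that these suffice to move a given subspace of $\C^\A$ into general position with respect to $\ker B$.

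\begin{lemma}\label{L:mask}
Let $B\in\C^{R\times\A}$ have full spark, and let $U\subseteq\C^\A$ be a complex subspace. For all $m$ outside a proper algebraic subset of $\C^M$,
\[
\dim_\C(B\Delta_mU)=\min\{R,\dim_\C U\}.
\]
\end{lemma}
\begin{proof}
Denote the right-hand side by $r$. It is an upper bound for every $m$, and minors are polynomial in $m$, so it suffices to find one $m$ attaining it. Take $m_j=x^{(d+1)^j}$. Then $m^\alpha=x^{\kappa(\alpha)}$ with pairwise distinct integers $\kappa(\alpha)$. By Gaussian elimination, there are $u_1,\dots,u_r\in U$ and distinct $\alpha^1,\dots,\alpha^r\in\A$ such that $u_\ell$ has entry $1$ at $\alpha^\ell$ and entry $0$ at every $\alpha$ with $\kappa(\alpha)<\kappa(\alpha^\ell)$. As $x\to0$, the vectors $x^{-\kappa(\alpha^\ell)}B\Delta_mu_\ell$ converge to $r$ distinct columns of $B$. They are therefore independent for small $x\neq0$.
\end{proof}
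The capacity is governed by real spans, so we must treat the features and their conjugates together.

\begin{lemma}\label{L:real}
Let $B\in\C^{R\times\A}$ have full spark, let $X\subseteq\C^M$, and set $h=\dim_\R\spn_\R v(X)$. For a.e.\ $m\in\C^M$,
\[
\dim_\R\spn_\R\bigl(B\Delta_mv(X)\bigr)=\min\{2R,h\}.
\]
\end{lemma}
\begin{proof}
For any set $Y$ of complex vectors, $\dim_\R\spn_\R Y=\dim_\C\spn_\C\{(y,\overline y):y\in Y\}$, because $(y,\overline y)$ is an invertible linear image of $(\Re y,\Im y)$. Hence
\[
W=\spn_\C\{(v(f),\overline{v(f)}):f\in X\}\subseteq\C^\A\oplus\C^\A
\]
has dimension $h$, and the quantity to be computed is the rank on $W$ of $B\Delta_m\oplus\overline B\Delta_{m'}$ at $m'=\overline m$. This rank is at most $\min\{2R,h\}$. If $P(m,m')$ is a nonzero polynomial, then $P(m,\overline m)\ne0$ for a.e.\ $m$. It is thus enough to attain the rank $\min\{2R,h\}$ with $m$ and $m'$ chosen separately.

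The projections of $W$ onto the two summands are conjugate to each other. Let $h_1$ be their common dimension. Then $h\le2h_1$, and $K=\{u:(u,0)\in W\}$ has dimension $h-h_1$. By Lemma~\ref{L:mask}, choose $m$ so that $B\Delta_m$ has maximal rank both on $K$ and on the first projection of $W$. The space $W'=\{(u,u')\in W:B\Delta_mu=0\}$ has dimension $h-\min\{R,h_1\}$. The second projection, restricted to $W'$, has kernel isomorphic to $K\cap\ker(B\Delta_m)$. Its image $U'$ therefore has dimension
\[
h'=h-\min\{R,h_1\}-\max\{h-h_1-R,0\}.
\]
Choose $m'$ so that $\overline B\Delta_{m'}$ has maximal rank on $U'$. The rank on $W$ is then $\min\{R,h_1\}+\min\{R,h'\}$. If $R\ge h_1$, then $h'=h-h_1\le R$, and the rank is $h$. If $R<h_1$, then $h'=\min\{h-R,h_1\}$, and the rank is $\min\{2R,h\}$.
\end{proof}

\begin{theorem}\label{T:general}
For every $B\in\C^{R\times\A}$ and every $m\in\C^M$,
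\[
\SC^s(B\circ v\circ D_m)\le\min\{4R,\SC^s(v)\}.
\]
If $B$ has full spark, equality holds for a.e.\ $m$.
\end{theorem}
\begin{proof}
The map $B\circ v\circ D_m=B\Delta_mv$ is a linear image of $v$ in a space of real dimension $2R$, so the inequality follows from \eqref{eq:cap}. For the equality, apply Lemma~\ref{L:real} to each of the countably many sets in Lemma~\ref{L:pieces}, and take the minimum.
\end{proof}

\section{Application: Scattering layers of prescribed width}\label{sec:scat}
\subsection{Filters with nonvanishing minors}
Consider the frame $\Psi$ generated by an output filter $\chi\in\C^M$ and filters $\{g_\lambda\}_{\lambda\in\Lambda}\subset\C^M$, where $1\le L=|\Lambda|<\infty$. As in \cite{HBlow}, the first layer is described, before and after output filtering, by
\[
\Phi_1(f)=\bigl((f*g_\lambda)^d\bigr)_{\lambda\in\Lambda},\qquad
\Phi^1(f)=\bigl((f*g_\lambda)^d*\chi\bigr)_{\lambda\in\Lambda}.
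\]
Convolutions are cyclic, and powers are pointwise. If $\widehat\chi$ has no zeros, then the frame condition holds automatically, and the two maps differ by an invertible linear map. Expanding in the time domain gives $\Phi_1(f)=B_\Lambda v(f)$, where $B_\Lambda$ has $ML$ rows and entries
\begin{equation}\label{eq:B}
(B_\Lambda)_{(\lambda,k),\alpha}=\binom d\alpha\prod_{j\in\ZM}g_\lambda(k-j)^{\alpha_j}.
\end{equation}
We attach to the column $\alpha$ the point $b_\alpha=\sum_j\alpha_j\zeta^j$ of the complex plane.

\begin{definition}
The frame $\Psi$ is \emph{regular} if $\widehat\chi$ has no zeros and every square submatrix of $B_\Lambda$ whose columns have pairwise distinct points $b_\alpha$ is invertible.
\end{definition}

\begin{theorem}\label{T:window}
Suppose that $\widehat\chi$ and $h_\lambda\in\C^M$, $\lambda\in\Lambda$, have no zero entries. Let $t_\lambda$, $\lambda\in\Lambda$, be distinct positive rationals, and for $\tau\in\R$ set
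\begin{equation}\label{eq:filters}
g_\lambda(k)=h_\lambda(k)\exp\left(\tau t_\lambda\cos\frac{2\pi(k+1/8)}M\right).
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item The frame $\Psi$ is regular for all but finitely many $\tau$.
\item If the entries of all $h_\lambda$ are algebraic and $\tau\ne0$ is algebraic, then $\Psi$ is regular, for every $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\omega=e^{2\pi i/(8M)}$, and attach to the row $(\lambda,k)$ the point $a_{\lambda,k}=\omega t_\lambda\zeta^k$. These $ML$ points are distinct. By \eqref{eq:B} and \eqref{eq:filters},
\[
(B_\Lambda)_{(\lambda,k),\alpha}=c_{(\lambda,k),\alpha}\exp\bigl(\tau\,\Re(a_{\lambda,k}\overline{b_\alpha})\bigr),\qquad
c_{(\lambda,k),\alpha}=\binom d\alpha\prod_jh_\lambda(k-j)^{\alpha_j}\ne0.
\]
Fix a square submatrix with row points $a_1,\dots,a_n$ and distinct column points $b_1,\dots,b_n$. Its determinant is a sum over permutations,
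\begin{equation}\label{eq:det}
\sum_\sigma c_\sigma e^{\tau\Re Z(\sigma)},\qquad Z(\sigma)=\sum_{j=1}^na_j\overline{b_{\sigma(j)}},
\end{equation}
where each $c_\sigma$ is nonzero and independent of $\tau$.

All $Z(\sigma)$ lie in $\omega\Q(\zeta)$, and the real part is injective on this $\Q$-vector space. Indeed, $\Re(\omega u)=0$ with $0\ne u\in\Q(\zeta)$ would give $\omega^2=-\overline u/u\in\Q(\zeta)$, whereas $\omega^2$ has degree $\phi(4M)>\phi(M)$ over $\Q$. Thus all maximizers of $\Re Z$ have the same value of $Z$. By Lemma~\ref{L:plane}, there is only one maximizer. When equal exponents in \eqref{eq:det} are collected, the largest value of $\Re Z$ therefore has a nonzero coefficient.

Divide by this coefficient and take the real part. The result is a nontrivial real combination of finitely many real exponentials in $\tau$, which has finitely many real zeros by Rolle's theorem. As there are finitely many submatrices, (a) follows. In case (b), all coefficients and exponents in \eqref{eq:det} are algebraic. The Lindemann--Weierstrass theorem \cite[Theorem~1.4]{baker} states that the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Hence \eqref{eq:det} is nonzero.
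\end{proof}

The window in \eqref{eq:filters} is a von Mises window, the circular counterpart of a Gaussian. Part (b) thus covers Gabor wavelets with arbitrary integer center frequencies, such as the dyadic bank
\begin{equation}\label{eq:gabor}
g_\lambda(k)=\exp\left(\frac{2\pi i\,2^\lambda k}M+4^\lambda\cos\frac{2\pi(k+1/8)}M\right),\qquad\lambda=1,\dots,L.
\end{equation}
Normalizing the filters only rescales rows of $B_\Lambda$ and preserves regularity.

It remains to decide when the points $b_\alpha$ are distinct. Call $J\subseteq\ZM$ \emph{admissible} if $\alpha\mapsto b_\alpha$ is injective on the $\alpha\in\A$ supported in $J$. The relevant condition is
\begin{equation}\tag{S}\label{S}
\ZM\text{ has no proper subgroup $H$ with }1<|H|\le d.
\end{equation}
Equivalently, $M$ is prime or all its prime factors exceed $d$. For $d=2$, this includes every odd $M$.

\begin{lemma}\label{L:adm}
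The set $\{0,\dots,\phi(M)\}$ is admissible for all $M$ and $d$. Under \eqref{S}, the whole group $\ZM$ is admissible.
\end{lemma}
\begin{proof}
Suppose that $b_\alpha=b_\beta$. The integer polynomial $\sum_j(\alpha_j-\beta_j)x^j$ vanishes at $1$ and at the $\phi(M)$ conjugates of $\zeta$. If its degree is at most $\phi(M)$, it is zero. This proves the first claim, and the second for prime $M$. If all prime factors of $M$ exceed $d$, then $\zeta,\zeta^2,\dots,\zeta^d$ are among these conjugates. The two multisets of $d$ roots of unity described by $\alpha$ and $\beta$ then have the same first $d$ power sums. By Newton's identities, they coincide.
\end{proof}

We arrive at the announced analogue of Chebotarev's theorem.
\begin{theorem}\label{T:cheb}
For every $L\ge1$, there are $L$ filters for which all minors of $B_\Lambda$ are nonzero if and only if \eqref{S} holds. In that case, every regular frame has this property.
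\end{theorem}
\begin{proof}
Under \eqref{S}, combine Theorem~\ref{T:window} with Lemma~\ref{L:adm}. Otherwise, let $H$ be a proper subgroup of order $q$ with $1<q\le d$. The cosets $H$ and $1+H$ are distinct. Consider the two columns belonging to the monomials $f(0)^{d-q}\prod_{j\in\epsilon+H}f(j)$, $\epsilon\in\{0,1\}$. For fixed $\lambda$ and $k\in H$, their entries in row $(\lambda,k)$ are, up to the multinomial coefficients,
\[
g_\lambda(k)^{d-q}\prod_{j\in H}g_\lambda(j-\epsilon).
\]
This $q\times2$ submatrix has rank at most one, whatever the filters.
\end{proof}

\subsection{Sparse signals}
Let $\Xi\in\C^{M\times\mathcal K}$ be a finite frame in which any $s$ columns are linearly independent, where $1\le s\le M$. For $S\subseteq\mathcal K$ with $|S|=s$, let $\Xi_S$ be the corresponding submatrix and $E_S$ its range. We take $E=\bigcup_SE_S$, equipped with $\mathcal H^{2s}$, and write $N=\binom{s-1+d}d$.

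\paragraph{The value of the capacity.} Let $\Phi$ be a complex-linear image of $v$. A subset of $E$ of positive measure meets some $E_S$ in positive measure, and the polynomial map $\Phi$ has the same real span on this intersection as on $E_S$. Moreover, $\Phi(E_S)$ is closed under complex scalars, by homogeneity. Hence \eqref{eq:cap} becomes
\begin{equation}\label{eq:sparse}
\SC^{2s}(\Phi)=4\min_S\dim_\C\spn_\C\Phi(E_S).
\end{equation}
The dimension on the right is the rank of the coefficient matrix of $z\mapsto\Phi(\Xi_Sz)$, which has $N$ columns. Consequently, no layer with $L$ filters, masked or not, has capacity above $4\min\{ML,N\}$.

\begin{theorem}\label{T:sparse}
Let $\Psi$ be regular. Then
\[
\SC^{2s}(\Phi^1\circ D_m)=4\min\left\{ML,\binom{s-1+d}d\right\}
\]
in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item Condition \eqref{S} holds, $\Xi$ is the canonical basis, and $D_m=I$.
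\item Condition \eqref{S} holds or $s\le\phi(M)+1$, the frame $\Xi$ lies outside a null set, and $D_m=I$.
\item Condition \eqref{S} holds, $\Xi$ is arbitrary, and $m$ lies outside a null set.
\item We have $s\le\phi(M)+1$, $\Xi$ is the Fourier basis, and $m$ lies outside a null set.
\end{enumerate}
In (c) and (d), the formula also holds almost surely for a mask of independent uniform phases.
\end{theorem}
\begin{proof}
Let $J$ be admissible with $|J|=s$, and let $\C^J$ be the space of signals supported in $J$. The complex span of $\Phi_1(\C^J)$ is the span of the $N$ columns of $B_\Lambda$ whose index is supported in $J$. Regularity gives
\begin{equation}\label{eq:J}
\dim_\C\spn_\C\Phi^1(\C^J)=\min\{ML,N\}.
\end{equation}
With \eqref{eq:sparse} and Lemma~\ref{L:adm}, this proves (a).

The coefficient matrix of $z\mapsto\Phi^1(D_m\Xi_Sz)$ is polynomial in $m$ and $\Xi_S$, and there are finitely many $S$. In the remaining cases, it therefore suffices to exhibit, for each $S$, one parameter value at which the rank is $\min\{ML,N\}$. For (b), let $\Xi_S$ consist of the first $s$ unit vectors, and use \eqref{eq:J}. For (c), choose a set $J$ of $s$ independent rows of $\Xi_S$. For (d), choose $J=\{0,\dots,s-1\}$, whose rows form an invertible Vandermonde matrix. In both cases $J$ is admissible, and its indicator function $m$ satisfies $D_mE_S=\C^J$, so that \eqref{eq:J} applies. Finally, a nonzero polynomial in $m$ is also nonzero almost everywhere on the torus $\{|m_0|=\dots=|m_{M-1}|=1\}$.
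\end{proof}

\begin{remark}
The mask cannot be dropped in (c) and (d). For $s$ consecutive frequencies, the sumset bound \cite[Lemma~3.2]{HBlow} limits every unmasked layer to capacity $4L(d(s-1)+1)$. For $M=1024$, $s=20$, $d=3$, and $L=2$, this is $464$. With random phases and the filters \eqref{eq:gabor}, the capacity on Fourier-sparse signals is $6160$.
\end{remark}

\paragraph{The restricted isometry hypothesis.} Define matrices $T_\Xi$ and $C_\Xi$ by
\[
v(\Xi z)=T_\Xi\,v_{|\mathcal K|,d}(z),\qquad\Phi^1(\Xi z)=C_\Xi\,v_{|\mathcal K|,d}(z),\qquad z\in\C^{\mathcal K}.
\]
By Parseval's identity, $C_\Xi^{\mathsf H}C_\Xi$ is the matrix $T_{\widehat\Xi}^{\mathsf H}A_{\Lambda,\chi}T_{\widehat\Xi}$ of \cite{HBlow}. The constant $\delta_{s,d}(\Xi;\Lambda,\chi)$ introduced there is thus the least $\delta$ such that $\bigl|\|C_\Xi x\|^2-\|x\|^2\bigr|\le\delta\|x\|^2$ for all $x$ with at most $N$ nonzero entries. The lower bound \cite[Corollary~3.5.1]{HBlow} assumes that this constant is less than one.

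\begin{proposition}\label{P:rip}
If $\delta_{s,d}(\Xi;\Lambda,\chi)<1$ for some choice of filters, then
\begin{equation}\label{eq:nec}
ML\ge N\quad\text{and any $N$ columns of $T_\Xi$ are linearly independent.}
\end{equation}
Conversely, assume \eqref{S} and \eqref{eq:nec}, and let $\Psi$ be regular. For a.e.\ $m$, we then have $\delta_{s,d}(D_m\Xi;\Lambda,\epsilon\chi)<1$ for all sufficiently small $\epsilon>0$. For the canonical basis and for a.e.\ basis, one can take $D_m=I$.
\end{proposition}
\begin{proof}
We have $C_{D_m\Xi}=QB_\Lambda\Delta_mT_\Xi$, where $Q$ convolves each of the $L$ blocks with $\chi$. A constant less than one forces any $N$ columns of $C_\Xi$ to be independent, which gives \eqref{eq:nec}. For the converse, $Q$ is invertible, and $B_\Lambda$ has full spark by Theorem~\ref{T:cheb}. Apply Lemma~\ref{L:mask} to the span of each set of $N$ columns of $T_\Xi$. For a.e.\ $m$, all $N$-column submatrices of $C_{D_m\Xi}$ are then injective. After multiplication by a small $\epsilon$, their squared singular values lie in $(0,1]$. For $\Xi=I$, injectivity holds without a mask, as $T_\Xi=I$. It extends to a.e.\ basis by polynomial dependence on $\Xi$.
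\end{proof}
For a basis, $T_\Xi$ is invertible, so the least width in Proposition~\ref{P:rip} is exactly $\lceil N/M\rceil$.

\subsection{Rectifiable sets}
We now turn to general datasets. No assumption on the parametrization is needed.

\begin{theorem}\label{T:main}
Assume \eqref{S}, and let $\Psi$ be regular, for instance with the filters \eqref{eq:gabor}. Let $E\subseteq\C^M$ be countably $\mathcal H^s$-rectifiable with $\mathcal H^s(E)>0$. For a.e.\ $m\in\C^M$,
\begin{equation}\label{eq:main}
\SC^s(\Phi^1\circ D_m)=\min\{4ML,\ \SC^s(v_{M,d})\}.
\end{equation}
No map consisting of $ML$ homogeneous polynomials of degree $d$ in $f$ has larger capacity on $E$.
\end{theorem}
\begin{proof}
By Theorem~\ref{T:cheb}, $B_\Lambda$ has full spark. The map $\Phi^1$ is an invertible linear image of $B_\Lambda v$, so both claims follow from Theorem~\ref{T:general} with $R=ML$.
\end{proof}

\begin{remark}
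Any $R$ rows of $B_\Lambda$ again form a full spark matrix. If only $R$ entries of $\Phi_1$ are retained, as in strided convolution, then \eqref{eq:main} holds for the resulting map with $R$ in place of $ML$.
\end{remark}

For the polynomial parametrizations considered in \cite{HBlow}, the mask can generically be omitted.
\begin{corollary}
Assume \eqref{S}, and let $\Psi$ be regular. Let $E=\bigcup_j\psi_j(K_j)$ be a countable union, where $K_j\subset\R^s$ is compact of positive Lebesgue measure and $\psi_j\colon\R^s\to\C^M$ is a polynomial of degree $n_j\ge1$ with $\binom{s+n_j}s\le M$. If the coefficients of each $\psi_j$ lie outside a certain null set, then
\[
\SC^s(\Phi^1)=\min\left\{4ML,\ 2\min_j\binom{s+n_jd}s\right\}.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:cap}, the capacity is the minimum of the capacities on the patches, so we fix a patch and drop the index $j$. Outside a null set, the $\binom{s+n}s$ coefficient vectors of $\psi$ are linearly independent over $\C$. Then $x$ is a linear function of $\psi(x)$, and $\psi$ is bi-Lipschitz on $K$. A polynomial vanishing on a set of positive Lebesgue measure is zero. Hence the capacity of a polynomial map $\Phi$ on $\psi(K)$ is twice the real rank of the coefficient vectors of $\Phi\circ\psi$.

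The coordinates of $\psi$ span all polynomials of degree at most $n$, so those of $v\circ\psi$ span all polynomials of degree at most $nd$. For $\Phi=v$, the rank is therefore $\binom{s+nd}s$. By Theorem~\ref{T:main}, the rank for $\Phi=\Phi^1$ takes its largest possible value $\min\{2ML,\binom{s+nd}s\}$ at some parametrization $D_m\psi$. The corresponding minor is a nonzero polynomial in the real and imaginary parts of the coefficients, and so vanishes only on a null set.
\end{proof}

Some arithmetic hypothesis is needed in Theorem~\ref{T:main}. The next result shows that the theorem extends to all degrees at once only when $M$ is prime.
\begin{proposition}
Let $q$ divide both $M$ and $d$, with $1<q<\min\{M,d\}$. Take $E=\C^M$ and $s=2M$. There is a width $L$ at which \eqref{eq:main} fails for all filters and all masks.
\end{proposition}
\begin{proof}
Let $r(k)$ be the number of $\alpha\in\A$ with $\sum_jj\alpha_j\equiv k\pmod M$. The $k$th Fourier coefficient of each node output is a linear combination of the corresponding $r(k)$ monomials in $\widehat{D_mf}$. By \eqref{eq:sparse}, the left-hand side of \eqref{eq:main} is at most $4\sum_k\min\{L,r(k)\}$, while the right-hand side is $4\min\{ML,\sum_kr(k)\}$. The former is strictly smaller if $r(1)<L<r(0)$. It thus suffices to show that $r(0)-r(1)>1$.

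Translation by $t\in\ZM$ permutes the monomials $f^\alpha$ and acts diagonally on the monomials $\widehat f^{\,\alpha}$. If $F(t)$ is the number of $\alpha\in\A$ invariant under this translation, comparing traces gives $F(t)=\sum_kr(k)\zeta^{tk}$. Let $H$ be the subgroup of order $q$. Counting $H$-invariant multi-indices yields $F(t)\ge\binom{M/q-1+d/q}{d/q}\ge\binom{M/q+1}2$ for $t\in H$. By Fourier inversion, and on keeping only the terms with $t\in H$,
\[
r(0)-r(1)=\frac1M\sum_tF(t)\left(1-\cos\frac{2\pi t}M\right)\ge\frac qM\binom{M/q+1}2=\frac{M/q+1}2>1.\qedhere
\]
\end{proof}

These results yield a design rule that requires no knowledge of the data: choose a signal length satisfying \eqref{S}, window the filters at distinct scales as in \eqref{eq:filters}, and apply a generic mask to the input. The first layer then has optimal capacity at every width. The arguments concern ranks. They give no useful estimate of condition numbers, and they do not determine the capacity of deeper layers.

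\appendix
\section{Rearrangements in the plane}\label{app}
For two lists of distinct real numbers, the rearrangement inequality singles out one optimal pairing. In the plane there can be several. The following lemma says that they cannot remain tied when one of the lists is rotated. Its proof starts from the monotonicity of optimal matchings, which is standard in optimal transport \cite{villani}.

\begin{lemma}\label{L:plane}
Let $a_1,\dots,a_n\in\C$ be distinct, let $b_1,\dots,b_n\in\C$ be distinct, and set $Z(\sigma)=\sum_ja_j\overline{b_{\sigma(j)}}$ for permutations $\sigma$ of $\{1,\dots,n\}$. If all maximizers of $\Re Z$ have the same value of $Z$, then there is exactly one maximizer.
\end{lemma}
\begin{proof}
Write $x\cdot y=\Re(x\overline y)$ for the Euclidean inner product on $\C$. By the hypothesis and finiteness, every maximizer of $\Re Z$ also maximizes $\Re(e^{i\theta}Z)$ for all real $\theta$ near zero. Suppose that there are two maximizers. After relabeling, one is the identity and the other contains the cycle $(1\,2\,\cdots\,r)$, with $r\ge2$. For $1\le j\le r$, call the pairs $(j,j)$ and $(j,j+1)$ \emph{tight}, where $r+1$ is read as $1$.

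Fix a small $\theta$. By duality for the assignment problem \cite[Chapter~17]{schrijver}, there are reals $u_j,w_k$ such that $u_j+w_k\ge(e^{i\theta}a_j)\cdot b_k$ for all $j,k$, and such that $\sum_ju_j+\sum_kw_k$ equals the optimal value. Equality then holds on each pair used by a maximizer, in particular on tight pairs. For tight $(j,k)$ and $(j',k')$, comparison with the inequalities for $(j,k')$ and $(j',k)$ gives
\[
\Re\Bigl(e^{i\theta}(a_j-a_{j'})\overline{(b_k-b_{k'})}\Bigr)\ge0.
\]
Summing around the cycle gives
\[
\Re\Bigl(e^{i\theta}\sum_{j=1}^ra_j\overline{(b_{j+1}-b_j)}\Bigr)=\sum_{j=1}^r(w_{j+1}-w_j)=0.
\]
Both relations hold for all $\theta$ near zero. Since the points in each list are distinct, it follows that
\begin{align}
(a_j-a_{j'})\cdot(b_k-b_{k'})&>0\quad\text{for tight $(j,k),(j',k')$ with $j\ne j'$, $k\ne k'$,}\label{eq:strict}\\
\sum_{j=1}^ra_j\overline{(b_{j+1}-b_j)}&=0.\label{eq:zero}
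\end{align}

Let $I_j$ be the segment from $b_j$ to $b_{j+1}$. Take $j\ne j'$, $y\in I_j$, and $y'\in I_{j'}$. Writing $y$ and $y'$ as convex combinations of endpoints and using \eqref{eq:strict}, we obtain
\begin{equation}\label{eq:mono}
(a_j-a_{j'})\cdot(y-y')>0,\quad\text{unless $y=y'$ is a common endpoint of $I_j$ and $I_{j'}$.}
\end{equation}
In particular, $I_j$ and $I_{j'}$ meet only in common endpoints. Hence $r\ge3$, and the segments bound a simple polygon. Let $\nu_j$ be the outer normal of $I_j$, scaled to have the same length as $I_j$. Then $\nu_j=\pm i(b_{j+1}-b_j)$, with a sign independent of $j$, and \eqref{eq:zero} implies $\sum_ja_j\cdot\nu_j=0$.

A horizontal line avoiding the vertices meets the interior of the polygon in finitely many intervals. If such an interval has its left endpoint on $I_{j'}$ and its right endpoint on $I_j$, then $j\ne j'$, and \eqref{eq:mono} gives $\Re a_j-\Re a_{j'}>0$. Sum these differences over the intervals, and integrate over the height of the line. The side $I_j$ is met for a range of heights of length $|\Re\nu_j|$. It supplies right endpoints if $\Re\nu_j>0$, and left endpoints if $\Re\nu_j<0$. Thus $\sum_j\Re a_j\,\Re\nu_j>0$. Vertical lines give $\sum_j\Im a_j\,\Im\nu_j>0$ in the same way. Adding the two inequalities yields $\sum_ja_j\cdot\nu_j>0$, a contradiction.
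\end{proof}

\end{document}
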